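# On the Worst-Case Error of Nearest Neighbor Classifiers over Feature Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-Nearest Neighbors (kNN) classifier is commonly run on the output of a fixed feature transformation. Rimanic, Renggli, Li and Zhang bounded its excess error by $\mathcal O(k^{-1/2}+L(k/n)^{1/d}+\mathcal L^{1/4})$, where $\mathcal L$ is the squared loss of any $L$-Lipschitz head placed on the $d$-dimensional features.

We determine the true order in this setting. For features in a ball of radius $r$, the worst-case excess error equals
$$\min\Big\{1,\ k^{-1/2}+Lr(k/n)^{1/d}+\sqrt{\min\{\tau_d,n/k\}\,\mathcal L}\Big\}$$
up to absolute constants, for all values of the parameters. Here $\tau_d$ is the strict kissing number of $\mathbb R^d$. We then show that the head does not have to approximate the posterior at all. Up to a boundary term and a noise term, the excess error of kNN is at most $\tau_d+1$ times the excess *classification* error of any head. The factor $\tau_d+1$ is optimal in every dimension.

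## 1 Introduction

A pre-trained transformation $f$ is usually turned into a classifier in one of two ways: one fits a simple *head* $g$, such as logistic regression, or one runs kNN on the features. Rimanic, Renggli, Li and Zhang [1] related the two. Their bound on the kNN error involves the Lipschitz constant $L_g$ of the head and the fourth root of
$$\mathcal L_{g,X}(f)=\mathbb E\big(g(f(X))-\eta(X)\big)^2,$$
where $\eta$ is the posterior on the raw data. They left the best exponent and the tightness of the bound open. Our question is: *how large can the kNN error be, given that some head performs well on the same features?*

**Challenges.** A nearest neighbor of a random query is not a typical data point. A set of small probability, a *hub*, may supply most of the neighbors of most queries. Errors of the head on a hub are therefore amplified by kNN, and a tight bound has to quantify this.

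Moreover, a head can classify perfectly and still have a large squared loss, for instance when the label noise varies irregularly. Arguments that go through the estimation of the posterior cannot benefit from such a head.

**Summary of Results and Contributions.**

1. Under the assumptions of [1], we prove upper and lower bounds that match up to absolute constants in all parameters, including the dimension (Theorem 4.1).
2. We replace the squared loss by the excess classification error of the head, with no assumption on the posterior, and find the exact factor that kNN loses (Theorem 4.2). It is 3 on the line, 6 in the plane and 13 in $\mathbb R^3$.
3. We show that the loss caused by hubs can persist on a single distribution, simultaneously for all local choices of $k$, until $n$ is doubly exponential in $d$ (Theorem 4.11).

## 2 Related Work

Rates for kNN with a Lipschitz posterior are classical [2]. Later work measures smoothness by the probability of balls [3, 4, 5]. Chaudhuri and Dasgupta [3] also give a bound without smoothness, in terms of the mass of an *effective boundary*, a set defined through local averages of the posterior. Our Definition 4.4 is an empirical version of that set, and we treat distance ties as they do. The new step is to control this set by the error of an arbitrary classifier. The increase of the Bayes error under a transformation is studied further in [6].

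Stone's lemma [7] bounds, by a constant depending on $d$, how strongly kNN can overweight a set. Györfi, Pestov, Walk and Weiss [8] give a recent account, including the alternative bound $n/k$ and extensions to metric spaces. Inserting these bounds into the usual regression argument already gives a square root of the loss, with a dimension-dependent constant. We regard this as the best bound available from earlier work, and do not claim the exponent $1/2$ alone as a new idea. We are not aware of an earlier matching lower bound, or of a bound like Theorem 4.2.

Our main tool is a Besicovitch-type covering argument, of the kind used to prove consistency of kNN in [9]. Aldaz [10] identified the optimal constant in this argument, and in the weak type inequality for the centered maximal operator, as the strict kissing number. Our lower bounds use the same extremal configurations. Their nested version resembles the infinite-dimensional counterexamples to consistency discussed in [9, 11]. Hubs in real data are documented in [12].

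## 3 Preliminaries

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, and let $\eta(X)=\mathbb E[Y\mid X]$. Let $f\colon\mathcal X\to\tilde{\mathcal X}$, where $\tilde{\mathcal X}\subseteq\mathbb R^d$ lies in a closed Euclidean ball of radius $r$. All functions are measurable. We write $x_\pm=\max\{\pm x,0\}$, $\mathbb E[\xi;A]=\mathbb E[\xi\mathbf 1_A]$, and
$$Z=f(X),\qquad \tilde\eta(Z)=\mathbb E[Y\mid Z],\qquad s=2\tilde\eta-1 .$$
As in [1], the Bayes errors before and after the transformation are $R^*_X$ and $R^*_{f(X)}$, and $\Delta^*_{f,X}=R^*_{f(X)}-R^*_X$.

For $1\le k\le n$, let $R_{n,k}$ be the error probability of kNN over $f$, averaged over $n$ i.i.d. training examples. Distance ties are broken uniformly at random; by exchangeability, breaking them by index gives the same $R_{n,k}$. Tied votes go to label 1. Let $\rho$ be the distance from the query $Z$ to its $k$-th nearest neighbor.

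The *excess error* of a classifier $h\colon\tilde{\mathcal X}\to\{0,1\}$ is
$$\mathcal E(h)=\mathbb P(h(Z)\ne Y)-R^*_{f(X)}=\mathbb E\big((2h(Z)-1)s(Z)\big)_- . \tag{3.1}$$
Its *margin* at $z$ is $\gamma_h(z)=\inf\{\|z-z'\|: z'\in\tilde{\mathcal X},\ h(z')\neq h(z)\}$, with $\inf\emptyset=\infty$. Its *boundary term* is
$$\mathcal B_{n,k}(h)=\mathbb E\big[\,|s(Z)|\,;\ \gamma_h(Z)\le\rho\,\big].$$

The *strict kissing number* $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than 1. One has $\tau_1=2$, $\tau_2=5$, $\tau_3=12$ and $(2/\sqrt3)^{(1+o(1))d}\le\tau_d\le3^d$; see [10].

## 4 Impact of the Head on kNN Convergence

In this section we state the results and their ingredients, and deduce the two upper bounds. All other proofs are in Appendix A, in order of appearance.

**Overview of Results.** Theorem 4.1 of [1] asserts that for every $L_g$-Lipschitz $g\colon\tilde{\mathcal X}\to\mathbb R$,
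$$R_{n,k}-R^*_X=\mathcal O\big(k^{-1/2}\big)+\mathcal O\big(L_g(k/n)^{1/d}\big)+\mathcal O\big(\mathcal L_{g,X}(f)^{1/4}\big). \tag{4.1}$$
Our first theorem is the sharp form of this statement.

**Theorem 4.1.** *Let $d\ge1$, $1\le k\le n$, $r>0$ and $\kappa=\min\{\tau_d,n/k\}$.*

*(a) For every distribution, every transformation $f$ and every $L_g$-Lipschitz $g$,*
$$R_{n,k}-R^*_X\le\frac4{\sqrt k}+8L_g\,r\Big(\frac kn\Big)^{1/d}+5\sqrt{\kappa\,\mathcal L_{g,X}(f)} .$$

*(b) For all $L,\ell\ge0$ there are a distribution on the ball of radius $r$ and an $L$-Lipschitz $g$ such that, for $f=\mathrm{id}$, one has $\mathcal L_{g,X}(f)\le\ell$ and*
$$R_{n,k}-R^*_X\ge\frac1{5000}\min\Big\{1,\ \frac1{\sqrt k}+L\,r\Big(\frac kn\Big)^{1/d}+\sqrt{\kappa\ell}\Big\}.$$

The second theorem uses only the decisions of the head.

**Theorem 4.2.** *(a) For every distribution, every transformation $f$ and every classifier $h\colon\tilde{\mathcal X}\to\{0,1\}$,*
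$$R_{n,k}-R^*_X\le\Delta^*_{f,X}+(\tau_d+1)\,\mathcal E(h)+\mathcal B_{n,k}(h)+\frac{2\tau_d}{\sqrt k}.$$

*(b) The factor $\tau_d+1$ is optimal for every $d$. Let $f=\mathrm{id}$ and $h\equiv1$, so that $\Delta^*_{f,X}=\mathcal B_{n,k}(h)=0$, and fix $0<\varepsilon\le1/(\tau_d^2+1)$. If $k\to\infty$ and $k/n\to0$, then*
$$\sup\,(R_{n,k}-R^*_X)\longrightarrow(\tau_d+1)\,\varepsilon,$$
*where the supremum is over all distributions on the ball with $\mathcal E(h)=\varepsilon$.*

**Implications.** The better exponent in Theorem 4.1 does not cost a worse dependence on $d$. Taking $L=0$ and $\ell=1/\tau_d$ in part (b) shows that the last constant in (4.1) must be at least of order $\tau_d^{1/4}$. On the other hand, $\min\{1,\sqrt{\tau_d\mathcal L}\}\le(\tau_d\mathcal L)^{1/4}$ for all $\mathcal L\geq 0$.

For fixed $d$, Theorem 4.2(a) contains the square-root bound. Indeed, $h=\mathbf 1\{g\ge1/2\}$ satisfies $\mathcal E(h)\le2\sqrt{\mathcal L_{g,X}(f)}$. Also, $\gamma_h(Z)\le\rho$ forces $|g(Z)-1/2|\le L_g\rho$, so $\mathcal B_{n,k}(h)\le2L_g\mathbb E\rho+2\sqrt{\mathcal L_{g,X}(f)}$, and Lemma 4.7 below bounds $\mathbb E\rho$. Corollary 4.8 shows that Theorem 4.2(a) can be much stronger.

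Following [1], we split the excess error as
$$R_{n,k}-R^*_X=\Delta^*_{f,X}+\big(R_{n,k}-R^*_{f(X)}\big)$$
and treat the two parts in turn.

### 4.1 Safety of a Transformation

Let $\tilde{\mathcal L}=\mathbb E(g(Z)-\tilde\eta(Z))^2$. In [1] it is shown that $\Delta^*_{f,X}\le2\sqrt{\mathcal L_{g,X}(f)}$ and $\tilde{\mathcal L}\le\mathcal L_{g,X}(f)$. A standard orthogonality argument gives both at once.

**Lemma 4.3.** $(\Delta^*_{f,X})^2+\tilde{\mathcal L}\le\mathcal L_{g,X}(f)$.

### 4.2 Upper Bounds over Transformed Features

Let $Z_0=Z$ be the query and $Z_1,\dots,Z_n$ the training features. Put $s_i=s(Z_i)$. Let $\rho_i$ be the distance from $Z_i$ to its $k$-th nearest neighbor among the other $n$ points, so that $\rho_0=\rho$.

**Definition 4.4.** Let $u>0$. An index $i\in\{0,\dots,n\}$ is *$u$-exposed* if $s_i\ne0$ and some closed ball $B$, with center $Z_i$ and radius in $[0,\rho_i]$, satisfies
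$$\sum_{j\in\{0,\dots,n\}:\,Z_j\in B}\big(u-\operatorname{sgn}(s_i)s_j\big)\ge0 .$$
We write $Q(u)=\mathbb E[\,|s_0|\,;\ 0\text{ is }u\text{-exposed}\,]$.

Thus a point is exposed if some small ball around it favors its Bayes label by at most $u$ on average. The next lemma removes the labels from the problem.

**Lemma 4.5.** *Let $T\geq 0$ satisfy $\mathbb P(T\ge t)=e^{-kt^2/2}$ for $t\ge0$, and let $U=T+1/(k+1)$. Then*
$$R_{n,k}-R^*_{f(X)}\le\mathbb E\,Q(U)\qquad\text{and}\qquad\mathbb EU\le2/\sqrt k .$$

The main ingredient bounds $Q$ in terms of an arbitrary classifier $\phi$, which may abstain by returning 0.

**Theorem 4.6.** *Let $\phi\colon\tilde{\mathcal X}\to\{-1,0,1\}$ and $m_i=\phi(Z_i)s_i$. Let $\mathcal C_i$ be the event that $\phi(Z_i)\neq0$ and $\phi(Z_j)=\phi(Z_i)$ whenever $\|Z_j-Z_i\|\le\rho_i$. Then for every $u>0$,*
$$Q(u)\le\mathbb E[|s_0|;\mathcal C_0^c]+(\tau_d+1)\,\mathbb E(m_0)_-+\tau_du, \tag{4.2}$$
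$$Q(u)\le\mathbb E[|s_0|;\mathcal C_0^c]+(2\tau_d+1)\,\mathbb E[(2u-m_0)_+;\ \phi(Z_0)\ne0]. \tag{4.3}$$

We also need a known volume estimate (cf. [13]) with an explicit constant.

**Lemma 4.7.** *No point lies in more than $k$ of the open balls $B(Z_i,\rho_i/2)$. Consequently $\mathbb E\rho^d\le(4r)^dk/n$ and $\mathbb E\rho\le4r(k/n)^{1/d}$.*

**Proof of Theorem 4.2(a).** Take $\phi=2h-1$. Then $\mathbb E(m_0)_-=\mathcal E(h)$ by (3.1), and $\mathcal C_0^c\subseteq\{\gamma_h(Z)\le\rho\}$. Insert (4.2) into Lemma 4.5 and add $\Delta^*_{f,X}$. ∎

**Proof of Theorem 4.1(a).** Let $G=2g-1$ and $e_i=s_i-G(Z_i)$, so that $\mathbb Ee_i^2=4\tilde{\mathcal L}$. For $u,v>0$ take
$$\phi=\operatorname{sgn}(G)\,\mathbf 1\{|G|>2u+v\}.$$
Since $G$ is $2L_g$-Lipschitz, $|G(Z_0)|\le2u+v+2L_g\rho$ on $\mathcal C_0^c$. If $\phi(Z_0)\ne0$, then $m_0\ge2u+v-|e_0|$, and so
$$(2u-m_0)_+\le(|e_0|-v)_+\le e_0^2/(4v).$$
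Hence (4.3) gives
$$Q(u)\le\mathbb E\big[|s_0|;\ |s_0|\le2u+v+2L_g\rho+|e_0|\big]+(2\tau_d+1)\tilde{\mathcal L}/v . \tag{4.4}$$
The first term is at most $2u+v+2L_g\mathbb E\rho+2\sqrt{\tilde{\mathcal L}}$. Take the infimum over $v$, and note that $2+2\sqrt{2\tau_d+1}\le\sqrt{21\tau_d}$ because $\tau_d\ge2$. Lemma 4.5 yields
$$R_{n,k}-R^*_{f(X)}\le4/\sqrt k+2L_g\mathbb E\rho+\sqrt{21\tau_d\tilde{\mathcal L}} . \tag{4.5}$$

Next, let $\mathcal N$ index the $k$ neighbors of $Z_0$, and let $V=\sum_{j\in\mathcal N}(2Y_j-1)$ be the vote. Whenever kNN disagrees with the Bayes classifier, $|s_0|\le|V/k-s_0|$. Moreover,
$$\frac Vk-s_0=\frac1k\sum_{j\in\mathcal N}(2Y_j-1-s_j)+\frac1k\sum_{j\in\mathcal N}\big(G(Z_j)-G(Z_0)\big)+\frac1k\sum_{j\in\mathcal N}e_j-e_0 .$$
The square of the third term is at most $k^{-1}\sum_{j=1}^ne_j^2$. The mean absolute values of the four terms are therefore at most $k^{-1/2}$, $2L_g\mathbb E\rho$, $2\sqrt{(n/k)\tilde{\mathcal L}}$ and $2\sqrt{\tilde{\mathcal L}}$. So (4.5) also holds with $n/k$ in place of $\tau_d$, and hence with $\kappa$.

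Finally, Lemma 4.7 bounds $\mathbb E\rho$, and Cauchy–Schwarz with Lemma 4.3 gives
$$\Delta^*_{f,X}+\sqrt{21\kappa\tilde{\mathcal L}}\le\sqrt{(1+21\kappa)\mathcal L_{g,X}(f)}\le5\sqrt{\kappa\,\mathcal L_{g,X}(f)}.\qquad∎$$

For a logistic regression head, Theorem 4.2 takes the form of (4.1), with the classification error in the last term.

**Corollary 4.8.** *Let $d\ge2$, and let $h$ be the indicator of a half-space with boundary $\Pi$. Suppose that $\mathbb P(\operatorname{dist}(Z,\Pi)\le t)\le At$ for all $t>0$. Then*
$$R_{n,k}-R^*_{f(X)}\le\frac{2\tau_d}{\sqrt k}+(8Ar+10)\Big(\frac kn\Big)^{1/d}+(\tau_d+1)\,\mathcal E(h).$$

The assumption holds whenever $Z$ has a bounded density. If, in addition, the Bayes classifier on the features is linear, then $k\asymp n^{2/(d+2)}$ gives the rate $n^{-1/(d+2)}$, however irregular the posterior is. Bounds through the squared loss give no uniform rate in this situation.

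Under the usual low-noise condition [14], the exponent of the squared loss rises above $1/2$.

**Corollary 4.9.** *Let $\alpha\geq0$, and suppose that $\mathbb P(0<|s(Z)|\le t)\le At^\alpha$ for all $t>0$. Then, with $C$ depending only on $A$ and $\alpha$,*
$$R_{n,k}-R^*_{f(X)}\le C\Big[k^{-\frac{1+\alpha}2}+\big((L_gr)^dk/n\big)^{\frac{1+\alpha}{d+\alpha}}+\big(\tau_d\,\mathcal L_{g,X}(f)\big)^{\frac{1+\alpha}{2+\alpha}}\Big].$$

### 4.3 Lower Bounds via Hubs

Here $f=\mathrm{id}$. One can place $\tau_d$ *satellites* around a hub so that each is closer to the hub than to any other satellite. If the satellites are light enough, the hub decides the vote at all of them. Theorem 4.1(b) rests on the following form of this observation, and Theorem 4.2(b) on a more finely balanced variant.

**Lemma 4.10.** *Let $y,z\in\mathbb R^d$ satisfy*
$$\lfloor n\,\mathbb P(Z=y)\rfloor\ge\frac{3k}4,\qquad\mathbb P\big(Z\ne y,\ \|Z-z\|\le\|y-z\|\big)\le\frac k{16n}.$$
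*Then, with probability at least $1/4$, at least $3k/4$ of the $k$ neighbors of $z$ are located at $y$.*

The distributions in those two theorems depend on $n$ and $k$. By nesting hubs, one distribution can serve for a wide range of both.

**Theorem 4.11.** *Let $q=\lfloor\sqrt{\tau_d}\rfloor$, and let $H$ be an integer with $1\le H\le q/32$. There is a distribution on the ball with $R^*_X=0$ and $\mathbb P(Y=0)=16H/q$ such that*
$$R_{n,k}\ge1/16\qquad\text{for all }n\le q^{2H}\text{ and all }1\le k\le8n/q .$$

For large $d$, take $H=\lfloor\sqrt q\rfloor$. The constant head $g\equiv1$ then has squared loss and classification error $e^{-\Omega(d)}$, while kNN keeps a constant error up to $n=\exp(e^{\Omega(d)})$. The excluded values of $k$ are not local, in the sense that $(k/n)^{1/d}>1/\sqrt3$.

**Discussion.** The proof of (4.1) in [1] goes through a probabilistic Lipschitz condition [1, Theorem 4.8]. That condition is verified for two independent points, but is then applied to a point and its nearest neighbor. This step is not valid in general. If $X,X'$ are independent and uniform on $[0,1]$, then every $\eta$ satisfies $|\eta(X)-\eta(X')|\le L|X-X'|$ with probability at least $1-2/L$. The step would thus give a rate uniform over all $\eta$, which is impossible: assign random fixed labels to many more than $n$ equal intervals. Our arguments do not use this step, so Theorem 4.1(a) also supplies a complete proof of (4.1).

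## 5 Final Remarks

Our results concern the expected error for binary labels and the Euclidean distance, and we have not optimized the absolute constants in Theorem 4.1. The lower bounds describe the worst case. For any fixed distribution, kNN is consistent when $k\to\infty$ and $k/n\to0$ [7]. We do not know whether a distribution-dependent choice of $k$ can bring the factor $\tau_d+1$ down to 1 as $n\to\infty$, uniformly over distributions.

**Conclusion.** A good head guarantees a good kNN classifier on the same features, whether its quality is measured by squared loss and smoothness or by accuracy and margin. In both cases, the strict kissing number determines how much kNN can lose.

## A Proofs

Throughout, $\tau=\tau_d$, and $V$ is the sum of $2Y_j-1$ over the $k$ neighbors of the query.

### A.1 Safety of a Transformation

**Proof of Lemma 4.3.** We have $R^*_X=\frac12-\mathbb E|\eta(X)-\frac12|$, and likewise for $Z$. Hence $0\le\Delta^*_{f,X}\le\mathbb E|\eta(X)-\tilde\eta(Z)|$. Since $\tilde\eta(Z)=\mathbb E[\eta(X)\mid Z]$,
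$$\mathcal L_{g,X}(f)=\tilde{\mathcal L}+\mathbb E\big(\eta(X)-\tilde\eta(Z)\big)^2\ge\tilde{\mathcal L}+(\Delta^*_{f,X})^2.\qquad∎$$

### A.2 Upper Bounds over Transformed Features

**Proof of Lemma 4.5.** By (3.1), $R_{n,k}-R^*_{f(X)}\le\mathbb E[|s_0|;\ s_0V\le0]$. Condition on $Z_0,\dots,Z_n$, and assume by symmetry that $s_0>0$. Let $I$ and $S$ be the sets of indices $j\ge1$ with $\|Z_j-Z_0\|<\rho_0$ and $\|Z_j-Z_0\|=\rho_0$, respectively. The neighbors consist of $I$ and a uniformly random subset of $S$ of size $k-|I|$. With $\pi=(k-|I|)/|S|\in(0,1]$, the conditional mean of $V/k$ is
$$a=\frac1k\Big(\sum_{j\in I}s_j+\pi\sum_{j\in S}s_j\Big).$$

For $\lambda>0$, the conditional mean of $e^{-\lambda(2Y_j-1)}$ is $b_j=\cosh\lambda-s_j\sinh\lambda>0$. Apply Maclaurin's inequality to the random subset, then the AM–GM inequality, and then Hoeffding's lemma. Conditionally on the features,
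$$\mathbb Ee^{-\lambda V}\le\prod_{j\in I}b_j\cdot\Big(\frac1{|S|}\sum_{j\in S}b_j\Big)^{k-|I|}\le(\cosh\lambda-a\sinh\lambda)^k\le e^{k(\lambda^2/2-\lambda a)} .$$
If $a>0$, the choice $\lambda=a$ gives $\mathbb P(V\le0)\le e^{-ka^2/2}$. So for every value of $a$ we have $\mathbb P(V\le0)\le\mathbb P(T\ge a)$, where $T$ is independent of the data.

It remains to show that if $t\ge\max\{a,0\}$, then 0 is $u$-exposed for $u=t+1/(k+1)$.

If $\rho_0=0$, then $a=s_0\le u$, and the ball of radius 0 is a witness. If $\rho_0>0$, then $\{0\}\cup I$ and $\{0\}\cup I\cup S$ are both index sets of closed balls centered at $Z_0$ with radius at most $\rho_0$. Furthermore,
$$(1-\pi)\sum_{j\in\{0\}\cup I}(u-s_j)+\pi\sum_{j\in\{0\}\cup I\cup S}(u-s_j)=(k+1)u-s_0-ka\ge0 .$$
So one of the two sums is nonnegative, as required.

Finally, $\mathbb ET=k^{-1/2}\int_0^\infty e^{-x^2/2}dx\le1.26/\sqrt k$ and $1/(k+1)\le1/(2\sqrt k)$. ∎

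**Proof of Theorem 4.6.** Fix $Z_0,\dots,Z_n$. Let $I$ be the set of $u$-exposed indices $i$ for which $\mathcal C_i$ holds and $m_i>0$. Since $|s_i|=|m_i|$ on $\mathcal C_i$,
$$\sum_{i\ u\text{-exposed}}|s_i|\le\sum_{i=0}^n|s_i|\mathbf 1_{\mathcal C_i^c}+\sum_{i=0}^n(m_i)_-+\sum_{i\in I}m_i . \tag{A.1}$$
For $i\in I$, let $B_i$ be a ball as in Definition 4.4, with radius $r_i\le\rho_i$. Every $Z_j\in B_i$ has $\phi(Z_j)=\phi(Z_i)=\operatorname{sgn}(s_i)\neq0$. Therefore
$$\sum_{j:\,Z_j\in B_i}(u-m_j)\ge0 . \tag{A.2}$$

Go through $I$ in order of nonincreasing radius, and keep $i$ if $Z_i$ lies in no ball kept earlier. The kept balls $B_i$, $i\in J$, cover $\{Z_i:i\in I\}$. For distinct $i,j\in J$ we have $\|Z_i-Z_j\|>\max\{r_i,r_j\}$.

Suppose that $y\in B_i\cap B_j$ for such a pair, and put $x=Z_i-y$ and $x'=Z_j-y$, where $\|x\|\ge\|x'\|$ without loss of generality. Then $\|x-x'\|>\|x\|$. Hence $x,x'\ne0$ and
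$$2\langle x,x'\rangle<\|x'\|^2\le\|x\|\|x'\|.$$
The unit vectors $x/\|x\|$ and $x'/\|x'\|$ are thus more than 1 apart. It follows that no point lies in more than $\tau$ kept balls.

For $\theta\ge0$, the covering property, (A.2) and this overlap bound give, in this order,
$$\sum_{i\in I}m_i\le\sum_{i\in J}\sum_{j:Z_j\in B_i}(m_j)_+\le\sum_{i\in J}\sum_{j:Z_j\in B_i}\big[(m_j)_++\theta(u-m_j)\big]\le\tau\sum_{j:\,\phi(Z_j)\ne0}\big[(m_j)_++\theta(u-m_j)\big]_+ .$$
Insert this into (A.1), divide by $n+1$ and take expectations. By exchangeability,
$$Q(u)\le\mathbb E[|s_0|;\mathcal C_0^c]+\mathbb E(m_0)_-+\tau\,\mathbb E\Big[\big((m_0)_++\theta(u-m_0)\big)_+;\ \phi(Z_0)\ne0\Big].$$
For $\theta=1$ we have $m_++u-m=m_-+u$, which proves (4.2). For $\theta=2$ we have $m_++2(u-m)\le2(2u-m)_+$. Together with $(m_0)_-\le(2u-m_0)_+\mathbf 1\{\phi(Z_0)\ne0\}$, this proves (4.3). ∎

**Proof of Lemma 4.7.** Suppose that $k+1$ of the balls share a point, and let $i$ index a largest one among them. The other $k$ centers are then at distance less than $\rho_i$ from $Z_i$, contradicting the definition of $\rho_i$.

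Since $\rho_i\le2r$, all the balls lie in one ball of radius $2r$. Comparing volumes gives $\sum_i(\rho_i/2)^d\le k(2r)^d$. Exchangeability and Jensen's inequality finish the proof. ∎

**Proof of Corollary 4.8.** Let $D_i=\operatorname{dist}(Z_i,\Pi)$. As $\gamma_h(Z_0)\ge D_0$, we have $\mathcal B_{n,k}(h)\le\mathbb P(D_0\le\rho_0)$. Let $\omega_d$ be the volume of the unit ball. Inscribing a double cone shows that $\omega_{d-1}/\omega_d\le d/2$.

Fix $t>0$, and consider the indices with $t<D_i\le2t$ and $D_i\le\rho_i$. By Lemma 4.7, their open balls $B(Z_i,t/2)$ overlap at most $k$ times. These balls lie in the intersection of a ball of radius $2r$ with a slab of width $5t$. So their number is at most
$$k\,\frac{5t\,\omega_{d-1}(2r)^{d-1}}{\omega_d(t/2)^d}\le5dk\,(4r/t)^{d-1}.$$
Sum over $t=2^jt_0$, $j\ge0$, where $t_0=8r(k/n)^{1/d}$. Exchangeability and $d\ge2$ give
$$\mathbb P(D_0\le\rho_0)\le At_0+10d\,\frac kn\Big(\frac{4r}{t_0}\Big)^{d-1}=\big(8Ar+10d\,2^{1-d}\big)\Big(\frac kn\Big)^{1/d}.$$
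Since $d\,2^{1-d}\le1$, the claim follows from Theorem 4.2(a). ∎

**Proof of Corollary 4.9.** We use the comparison argument of [14]. For a random variable $\xi\ge0$ and numbers $b\ge1$ and $t>0$, splitting at $|s_0|=t$ gives
$$\mathbb E[|s_0|;|s_0|\le\xi]\le At^{1+\alpha}+t^{1-b}\,\mathbb E\xi^b .$$
Choosing $t^{b+\alpha}=\mathbb E\xi^b$ bounds the left side by $(A+1)(\mathbb E\xi^b)^{(1+\alpha)/(b+\alpha)}$. This bound is trivial if $\mathbb E\xi^b=0$.

On the event in (4.4), $|s_0|$ is at most one of $8u$, $4v$, $8L_g\rho$ and $4|e_0|$. Apply the bound to these four variables with $b=1,1,d,2$, respectively. Writing $\mathcal L=\mathcal L_{g,X}(f)\ge\tilde{\mathcal L}$ and using Lemma 4.7, we obtain
$$Q(u)\le C\Big[u^{1+\alpha}+v^{1+\alpha}+\big((L_gr)^dk/n\big)^{\frac{1+\alpha}{d+\alpha}}+\mathcal L^{\frac{1+\alpha}{2+\alpha}}+\tau\mathcal L/v\Big].$$
The constant does not depend on $d$, because $32^{d(1+\alpha)/(d+\alpha)}\le32^{1+\alpha}$. Let $v\downarrow(\tau\mathcal L)^{1/(2+\alpha)}$ and apply Lemma 4.5, noting that $\mathbb EU^{1+\alpha}\le C_\alpha k^{-(1+\alpha)/2}$. ∎

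### A.3 Lower Bounds via Hubs

Fix unit vectors $w_1,\dots,w_\tau$ with pairwise distances greater than 1.

**Proof of Lemma 4.10.** Let $B$ be the closed ball with center $z$ and radius $\|y-z\|$. By Markov's inequality, $B\setminus\{y\}$ contains at most $k/4$ training points with probability at least $3/4$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [15]. So with probability at least $1/2$, there are at least $3k/4$ training points at $y$.

Both events hold with probability at least $1/4$. Either all $k$ neighbors lie in $B$, and then the first event gives the claim, or all training points in $B$ are neighbors, and then the second does. ∎

**Proof of Theorem 4.1(b).**

*Step 1: label noise.* Let $Z$ be constant, and let $g=\eta=(1\pm t)/2$ with $t=1/(4\sqrt k)$. The prediction is a function of $k$ i.i.d. labels. The Kullback–Leibler divergence between their two possible laws is
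$$kt\ln\frac{1+t}{1-t}\le\frac{2kt^2}{1-t}\le\frac16 .$$
By Pinsker's inequality, the total variation distance is below $1/3$. So for one of the signs, kNN disagrees with the Bayes classifier with probability at least $1/3$. Its excess error is then at least $1/(12\sqrt k)$. This example is admissible for all $L$ and $\ell$.

*Step 2: a family of stars.* Let $M$ be an integer with $1\le M\le\kappa$, and let $3/\sqrt k\le t\le1$. In particular $k\ge9$. Put
$$N=\Big\lfloor\frac n{Mk}\Big\rfloor\ge\frac n{2Mk},\qquad\delta=\frac r{16}\Big(\frac kn\Big)^{1/d}.$$
A maximal $4\delta$-separated subset of the concentric ball of radius $r/2$ is a $4\delta$-cover of that ball. It therefore has at least $(r/(8\delta))^d=2^dn/k\ge N+1$ points. Choose $y_0,\dots,y_N$ among them, and define a distribution as follows.

- Each hub $y_i$, $1\le i\le N$, has mass $7k/(8n)$ and $s=-t$. The hubs have total mass at most $7/(8M)$.
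- Each satellite $y_i+\delta w_j$, $1\le i\le N$, $1\le j\le M$, has mass $1/(32NM)\le k/(16n)$ and $s=t$. The satellites have total mass $1/32$.
- The point $y_0$ has the remaining mass and $s=t$.

The support lies in the ball of radius $r$, and its points are at least $\delta$ apart. The only support points within distance $\delta$ of a satellite are the satellite itself and its hub. Since $\lfloor7k/8\rfloor\ge3k/4$, Lemma 4.10 applies to every satellite.

On the event of that lemma, given the locations of the neighbors, $V$ has mean at most $-kt/2$ and variance at most $k$. Chebyshev's inequality gives $\mathbb P(V\ge0)\le4/(kt^2)<1/2$. So each satellite receives label 0 with probability at least $1/8$, and
$$R_{n,k}-R^*_X\ge t/256 .$$

*Step 3: choice of parameters.* We use Step 2 in two ways.

- Take $M=1$ and $t=t_1:=\min\{1,L\delta\}$. Then $\eta$ is $L$-Lipschitz on the support. An $L$-Lipschitz extension $g$ has loss 0.
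- Take $M=\lfloor\kappa\rfloor\ge\kappa/2$ and $t=t_2:=\min\{1,\sqrt{M\ell}\}$. The constant $g=(1+t)/2$ differs from $\eta$ only at the hubs, so its loss is at most $t^2/M\le\ell$.

If $t_i<3/\sqrt k$, we use Step 1 instead, which gives an excess error of at least $t_i/36$. In all cases, some admissible example has excess error at least $t_*/256$, where $t_*=\max\{k^{-1/2},t_1,t_2\}$. Either $t_*=1$, or
$$k^{-1/2}+Lr(k/n)^{1/d}+\sqrt{\kappa\ell}\le(17+\sqrt2)\,t_* .$$
As $256(17+\sqrt2)<5000$, the claim follows. ∎

**Proof of Theorem 4.2(b).** Part (a) bounds the upper limit by $(\tau+1)\varepsilon$. For the lower limit, fix $0<\zeta<1/2$ and put $t=(\tau^2+1)\varepsilon\le1$. A *cluster* consists of the following weighted atoms.

| Atom | Weight | Value of $s$ |
|---|---|---|
| $0$ | $1$ | $-t$ |
| $w_j$, for $1\le j\le\tau$ | $1$ | $(1-\zeta)t$ |
| $\frac32w_j$, for $1\le j\le\tau$ | $\tau-1$ | $0$ |

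Its total weight is $\tau^2+1$. Take
$$N=\Big\lfloor\frac{(\tau+1)n}{(\tau^2+1)k}\Big\rfloor\to\infty$$
translates of the cluster with centers at least 10 apart, and rescale them into the ball. Give each unit of weight the probability $p=1/(N(\tau^2+1))$. Then $\mathcal E(h)=t/(\tau^2+1)=\varepsilon$ and $np/k\to1/(\tau+1)$. Since $k\to\infty$, Chebyshev's inequality shows that an atom of weight $c$ holds $ck/(\tau+1)+o_P(k)$ training points.

The atoms closest to $w_j$ are $w_j$, $\frac32w_j$ and $0$. All others are strictly farther, because $\|w_j-w_i\|>1$ and $\|w_j-\frac32w_i\|^2>7/4$ for $i\ne j$. These three atoms have total weight $\tau+1$. Hence the neighbors of $w_j$ coincide, up to $o_P(k)$ points, with the training points at these atoms. Therefore, in probability,
$$V/k\to-\zeta t/(\tau+1)<0 .$$

The atoms closest to $0$ are $0,w_1,\dots,w_\tau$, again of total weight $\tau+1$. For the query $0$, therefore,
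$$V/k\to\big(\tau(1-\zeta)-1\big)t/(\tau+1)>0 .$$

These estimates are the same in every cluster. So at every atom with $s\ne0$, kNN disagrees with the Bayes classifier with probability tending to 1, uniformly. It follows that
$$R_{n,k}-R^*_X\to\big(1+\tau(1-\zeta)\big)\varepsilon .$$
Letting $\zeta\downarrow0$ completes the proof. ∎

**Proof of Theorem 4.11.** For $i\in\{0,1\}$, let forest $i$ consist of $q^i$ complete $q^2$-ary trees with levels $0,\dots,H$. Level $j$ of forest $i$ has $q^{2j+i}$ nodes.

*Masses.* In each forest, spread mass $8/q$ uniformly over each level $j<H$, with label 0. Spread mass $1/4$ uniformly over the leaves, with label 1. The total so far is $16H/q+1/2\le1$. Put the remainder on one extra point with label 1. Then $R^*_X=0$ and $\mathbb P(Y=0)=16H/q$.

Consider a node at level $j\ge1$ of forest $i$, and write $l=2j+i$. Its subtree has mass at most $q^{-l}(1/4+8H/q)\le q^{-l}/2$, and its parent has mass $8q^{-(l-1)}$.

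*Positions.* Place the roots and the extra point at mutual distances at least 1. Place the children of a node $x$ of level $j-1$ at $x+\delta^jw_a$, $1\le a\le q^2$, where $\delta<1/2$. The subtree of a level-$j$ node then lies within distance $2\delta^{j+1}$ of that node. Write $\min_{a\ne b}\|w_a-w_b\|=1+\beta$, with $\beta>0$.

Let $z$ be a leaf with ancestors $x_0,\dots,x_H=z$, and let $1\le j\le H$. Then $\|z-x_{j-1}\|\le\delta^j(1+2\delta)$. A support point that is outside the subtree of $x_j$ and differs from $x_{j-1}$ is of one of three kinds.

- It lies in the subtree of a sibling of some $x_{j'}$ with $1\le j'\le j$. Its distance from $z$ is at least $\delta^{j'}(1+\beta-4\delta)$.
- It is an ancestor $x_{j'-1}$ with $1\le j'<j$. Its distance is at least $\delta^{j-1}(1-2\delta)$.
- It lies outside the tree of $z$. Its distance is at least $1-4\delta$.

Fix $\delta$ so small that all these bounds exceed $\delta^j(1+2\delta)$ and all nodes are distinct. Then rescale the configuration into the ball. The closed ball around $z$ through $x_{j-1}$ contains, besides $x_{j-1}$, only points from the subtree of $x_j$.

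*The error.* Let $n\le q^{2H}$ and $1\le k\le8n/q$. Since $q\ge32$, we have $8q^{-2H-1}\le k/n\le8/q$. Choose $l\in\{2,\dots,2H+1\}$ with
$$8q^{-l}\le k/n\le8q^{-(l-1)},$$
and write $l=2j+i$ with $1\le j\le H$ and $i\in\{0,1\}$.

For every leaf $z$ of forest $i$, the subtree of $x_j$ has mass at most $k/(16n)$, while $x_{j-1}$ has mass at least $k/n$. By Lemma 4.10 with $y=x_{j-1}$, kNN gives $z$ the wrong label 0 with probability at least $1/4$. These leaves have total mass $1/4$, so $R_{n,k}\ge1/16$. ∎
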